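# Tight Exponents for Batch-Vote Greedy $b$-Matching under Random Priorities in Hypergraphs of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch-vote algorithm PB-bM of Bakhshan, Grosu, Reinstädtler, and Schulz computes the greedy $b$-matching of a hypergraph in parallel with linear expected work. Its authors bound the number of rounds by the number $m$ of edges and ask for a better bound under a random priority order. We determine this number for every fixed rank, up to a factor $m^{o(1)}$. If the capacities are at most $\beta$, then with high probability PB-bM performs at most $\min\{\beta^{3/4},m^{3/7}\}\cdot m^{o(1)}$ rounds. Both exponents are optimal: the first already for simple graphs, and the second for graphs with parallel edges. The upper bound rests on an anti-concentration inequality for the greedy algorithm on a random sample of the edges. We also show that in rank three, with parallel edges and unbounded capacities, no algorithm computes the random-order greedy $b$-matching in polynomial work and polylogarithmic depth unless $\mathsf P\subseteq\mathsf{RNC}$.

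## 1. Introduction.

Let $G=(V,E)$ be a hypergraph with $m$ edges, each containing at most $r$ vertices, and let every vertex $v$ have an integer capacity $1\le b(v)\le\beta$. A *$b$-matching* is a set of edges that uses each vertex $v$ at most $b(v)$ times. The sequential greedy algorithm examines the edges in a priority order and accepts every edge that still fits.

For unit capacities, a random order makes this algorithm highly parallel. Its output can be reproduced in $O(\log m)$ rounds [3, 7] with linear expected work [2]. Bakhshan, Grosu, Reinstädtler, and Schulz [1] extended the parallel algorithm to arbitrary capacities. In their algorithm, PB-bM, each vertex casts one vote per unit of remaining capacity, and an edge is committed when all its vertices vote for it. They prove correctness, linear expected work, and a bound of $m$ rounds. They leave open how the number of rounds depends on $r$ and $\beta$ under a random order.

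We answer this question for every fixed $r$, up to subpolynomial factors. The following heuristic explains the answer. Consider a window containing an $\varepsilon$ fraction of the order. A vertex has about $\varepsilon\beta$ relevant edges in it. If its load fluctuates by about $\sqrt\beta$, it saturates within the window with probability about $\varepsilon\sqrt\beta$. One saturation therefore delays about $\varepsilon^2\beta^{3/2}$ others, and long dependence chains appear at $\varepsilon=\beta^{-3/4}$.

The difficulty is to prove that loads fluctuate. In a hypergraph, changing one edge can start a branching cascade of changes that feeds back into the load of its own vertices. The fluctuation must also survive conditioning on a rare event, the earlier part of a dependence chain.

**Contributions.** All results are for a uniformly random priority order.

- For every fixed rank, PB-bM performs at most $\min\{\beta^{3/4},m^{3/7}\}\,m^{o(1)}$ rounds with high probability. Its depth obeys the same bound. Nothing is assumed about degrees or about how edges overlap (Theorem 5.4).
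- We give graphs, with parallel edges, on which PB-bM needs $\min\{\beta^{3/4},m^{3/7}\}$ rounds with probability at least $4/5$, up to one logarithmic factor. For the exponent $3/4$, simple graphs suffice (Theorem 6.1).
- We prove a Littlewood–Offord type inequality for greedy $b$-matching in fixed rank (Theorem 4.1).
- With unbounded capacities and parallel edges, computing the greedy $b$-matching in rank three remains $\mathsf P$-hard under a random order (Theorem 6.2).

## 2. Related work.

**Greedy matching and dependence depth.** Blelloch, Fineman, and Shun [3] bounded the dependence depth of random greedy matching by $O(\log^2m)$. They cut the order into windows and bound the chains in each, and we follow this outline. Fischer and Noever [7] obtained $O(\log m)$, and Blelloch and Brady [2] gave a linear-work implementation for hypergraphs. These results require unit capacities. For arbitrary independence systems, Karp, Upfal, and Wigderson [11] find a maximal solution in $O(\sqrt m)$ expected rounds by repeatedly accepting the longest feasible prefix of a random order.

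**Parallel $b$-matching.** Khan, Pothen, and Ferdous [13] state a polylogarithmic depth bound for b-Suitor on graphs with random weights. As noted in [1], its extension beyond unit capacities is only sketched. That algorithm differs from PB-bM, and Theorem 6.1 does not concern it. A capacity constraint can also be written as a family of forbidden sets of size at most $\beta+1$. The hypergraph independent set algorithms of [10, 12] then apply, but their bounds are doubly exponential in $\beta$ and they do not return the greedy output.

**Anti-concentration.** Erdős [5] derived the Littlewood–Offord inequality from Sperner's theorem, and Fox, Kwan, and Sauermann [8] extended this approach to polynomials with nonnegative coefficients. Those arguments use monotonicity, which loads in a hypergraph lack. Our induction passes to the edges through one vertex, in the spirit of Kelsen [12] and Kim and Vu [14]. Our moment estimate uses Chatterjee's method of exchangeable pairs [4].

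*Table 1. Rounds of the voting algorithm under a random order.*

| Analysis | Capacities | Rank | Rounds |
|---|---|---|---|
| [2, 7] | $1$ | any | $O(\log m)$ |
| [1] | any | any | at most $m$ |
| Theorem 5.4 | $\le\beta$ | fixed | at most $\min\{\beta^{3/4},m^{3/7}\}\,m^{o(1)}$ |
| Theorem 6.1, worst case | $\le\beta$ | $2$, parallel edges | $\Omega(\min\{\beta^{3/4},m^{3/7}\}/\log m)$ |

## 3. Preliminaries.

### 3.1. Hypergraphs and notation.

Parallel edges are allowed, and the rank $r$ is a constant. As in [1], we assume $\beta\le m$ and that no vertex is isolated. The *slack* of a vertex is its capacity minus its number of accepted edges. A vertex with slack zero is *saturated*. We generate the order by giving the edges independent uniform *arrival times* in $[0,1]$. We write $s_v(t)$ for the slack of $v$ in the greedy run at time $t$.

An event holds *with high probability* (w.h.p.) if it fails with probability $O(m^{-c})$ for any prescribed constant $c$, on which other constants may depend. A quantity is *negligible* if it is $m^{-\omega(1)}$. Borrowing notation from [6], we write $Y\prec Z$ for random variables if $\Pr(Y>m^\gamma Z)$ is negligible for every constant $\gamma>0$. For numbers, $y\lesssim z$ means $y\le m^{o(1)}z+m^{-\omega(1)}$. All such estimates are uniform over instances with at most $m$ edges.

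### 3.2. The batch-vote algorithm (PB-bM).

In each round, every vertex votes for its earliest undecided edges, as many as its remaining capacity allows. Edges that receive all their votes are committed. The undecided edges at newly saturated vertices are discarded. By [1], votes are never withdrawn, the output is the greedy matching $M$, the expected work is $O(rm)$, and a round has depth $O(\log^2m)$ w.h.p.

Since votes persist, the edges committed or voted for at $v$ are its first $b(v)$ undiscarded edges. For $S\subseteq M$, let $\mathrm{dis}(S)$ be the set of edges outside $M$ that contain a vertex $v$ with $b(v)$ edges in $S$. The set committed after $i$ rounds is then given by $M_0=\emptyset$ and

$$M_i=\{e\in M:\text{ at each }v\in e,\text{ fewer than }b(v)\text{ edges outside }\mathrm{dis}(M_{i-1})\text{ precede }e\}.\tag{3.1}$$

For an interval $I=(t,t']$, let $E(I)$ consist of the edges that arrive in $I$ and have no saturated vertex at time $t$. Let $R(I)$ be the number of rounds of PB-bM on $E(I)$ with capacities $s_v(t)$. A vertex is *overloaded* for $I$ if it lies in more than $s_v(t)$ edges of $E(I)$. Let $\Gamma(I)$ be the graph on the overloaded vertices in which two are adjacent if they share an edge of $E(I)$. For a component $C$ of $\Gamma(I)$, let $R(I,C)$ be the number of rounds on the edges of $E(I)$ that meet $C$, ignoring all capacities outside $C$.

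**Lemma 3.1 (Splitting).** *For every instance and all arrival times:*

*(a) $R(I\cup J)\le R(I)+R(J)$ for consecutive intervals $I,J$;*

*(b) if $J\subseteq I$, then $\Gamma(J)$ is a subgraph of $\Gamma(I)$;*

*(c) $R(I)\le\max\{1,\max_CR(I,C)\}$.*

*Proof.* The right side of (3.1) is monotone in $M_{i-1}$. By induction on the rounds, the run on $E(I\cup J)$ commits all accepted edges of $I$ within $R(I)$ rounds. By then it has discarded the rejected edges of $I$ and the edges arriving in $J$ outside $E(J)$. The same induction shows that it then keeps pace with the run on $E(J)$. This proves (a).

For (b), note that $E(J)\subseteq E(I)$. Each unit of slack lost between the starts of $I$ and $J$ is due to an edge of $E(I)\setminus E(J)$. So a vertex overloaded for $J$ is overloaded for $I$.

For (c), a vertex that is not overloaded imposes no condition in (3.1) and discards no edge. ∎

## 4. Anti-concentration for greedy $b$-matching.

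### 4.1. Sampled instances.

A *sampled instance* is a hypergraph of rank at most $r$ with at most $m$ edges, capacities in $\{1,\dots,m,\infty\}$, a fixed edge order, and a set $F$ of random edges. The *state* $X$ is a uniformly random subset of $F$. The edges of $X$ and those outside $F$ are *present*, and greedy is run on them. We write $s_w(X)$ for the final slack of $w$, and $X\pm e$ for adding or deleting $e$.

A vertex of finite capacity is *capped*. The *width* is the largest number of capped vertices in an edge of $F$. For a vertex set $K$, let $F_K$ be the set of edges of $F$ containing $K$, and put $F_w=F_{\{w\}}$.

An edge $e\in F\setminus X$ is *free* if none of its vertices is saturated at the end of the run. We then call $(X,X+e)$ a *step*. An edge $g\in X$ is *loose* if it is free in $X-g$. Let $U(X)$ and $A(X)$ count the free and the loose edges. A subscript $F'$ restricts the count to $F'\subseteq F$, and $U_w=U_{F_w}$. For a rejected present edge $f$, let $B(f)$ be the set of its vertices that are saturated when it is examined.

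The following facts hold by induction along the order.

- **(G1)** Adding a free edge $e$ adds $e$ to the matching and changes no other decision.
- **(G2)** An accepted $g\in F$ is loose if and only if no rejected $f$ has $B(f)\subseteq g$. Otherwise let $\tau(g)$ be the first such $f$. Deleting $g$ then changes no other decision before $\tau(g)$ and causes $\tau(g)$ to be accepted. In particular, adding a free edge keeps loose edges loose.
- **(G3)** Let $K$ be a nonempty set of capped vertices and $F'\subseteq F_K$. To *uncap* $K$, fix the presence of every edge outside $F'$ and give $K$ infinite capacities. The result, with random edges $F'$, has smaller width.
  - If $K$ has no saturated vertex in $X$, the two instances have the same run and the same free and loose edges in $F'$.
  - If some $g\in F'$ is loose in $X$, they have the same run and the same loose edges in $F'$. Every free edge of the uncapped instance is then free in $X-g$ in the original one.

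By a union bound, polynomially many $\prec$ estimates hold simultaneously at $X$ and at all states within constant Hamming distance of $X$, except with negligible probability. We call an outcome *typical* when the estimates in use hold in this way, with a sufficiently small exponent $\gamma$.

A set $\mathcal A$ of states is *closed* if deleting a loose edge never leads out of it. Its *boundary* $\partial\mathcal A$ consists of the $X\in\mathcal A$ such that $X+e\notin\mathcal A$ for every free $e$.

**Theorem 4.1 (Anti-concentration).** *Consider a sampled instance of fixed rank.*

*(a) If $\mathcal A$ is closed, then $\mathbb E[U^{3/2}\mathbf 1_{\partial\mathcal A}]\lesssim|F|\Pr(\mathcal A)$.*

*(b) Let $w$ be capped, $F'\subseteq F_w$, and $s\ge1$. If $\mathcal E$ is closed under deleting loose edges of $F'$, then*
$$\mathbb E\big[U_{F'}^{3/2}\,\mathbf 1_{\mathcal E}\,\mathbf 1\{s_w=s\}\big]\lesssim|F'|\Pr(\mathcal E).$$

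When a constant fraction of $F'$ is free, (b) gives the Littlewood–Offord bound $|F'|^{-1/2}$ for each value of the slack, conditionally on $\mathcal E$. The exponent $3/2$ makes the right side linear in $|F'|$, which allows us to sum over vertices in the induction.

### 4.2. Weighted steps.

We compare the number of steps that lead up from a state with the number that lead down from it. The two balance if we use only steps that disturb few edges and stay away from crowded, nearly saturated vertices.

Fix $\kappa\ge1$. Independently of $X$ and of each other, make the edges of $F$ *probes* with probability $1/(4r\kappa)$. For a step $(X,X+e)$, let $N(X,e)$ be the set of edges that are free in $X$ but not in $X+e$. It contains $e$. The step is *quiet* if $N(X,e)$ contains no probe. Since the probes are independent of $X$,

$$|N(X,e)|\prec\kappa\quad\text{for every quiet step.}\tag{4.1}$$

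Introduce a symbol $\star$ with $F_\star=F$ and $U_\star=U$. Fix a *scale* $\ell_w\ge1$ for every capped vertex and for $\star$. Let $\theta:\mathbb R\to[0,1]$ be a fixed smooth function that is $0$ up to $1/2$ and $1$ from $1$ on. Let $\chi:\mathbb R\to[0,1]$ be a fixed Lipschitz function that is $1$ up to $4$ and $0$ from $5$ on. A quiet step $(X,X+g)$ has weight

$$u(X,g)=\chi\!\left(\frac{U(X+g)}{\kappa\ell_\star^2}\right)\prod_{\text{capped }w\in g}\theta\!\left(\frac{s_w(X)}{\ell_w}\right)\chi\!\left(\frac{U_w(X+g)}{\kappa\ell_w^2}\right),$$

and $u(X,g)=0$ in all other cases. The *drift* is

$$D(X)=\sum_{g\in F\setminus X}u(X,g)-\sum_{g\in X}u(X-g,g).$$

Since $X$ is uniform, every function $\varphi$ satisfies

$$\mathbb E[D\varphi]=\mathbb E\sum_{e\in F\setminus X}u(X,e)\big(\varphi(X)-\varphi(X+e)\big).\tag{4.2}$$

**Lemma 4.2 (Balance).** *The number of steps of nonzero weight that start or end at $X$ is $\prec\kappa\ell_\star^2$, and $|D|\prec\kappa\ell_\star$.*

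*Proof.* See Appendix A.2. ∎

### 4.3. Proof of Theorem 4.1.

The idea is that free edges provide fluctuation unless their vertices have too little slack, and too little slack is unlikely by induction on the width.

Part (b) follows from (a) for smaller width. Uncap $w$ and take $\mathcal A=\mathcal E\cap\{s_w\ge s\}$, where $s_w$ refers to the original instance. By (G3) this set is closed, and its states with $s_w=s$ lie in its boundary. Now average over the edges outside $F'$. For width zero, (b) is trivial.

It remains to derive (a) from (b) at the same width. Put $\Phi=\sum_wU_w^{3/2}/s_w$, summed over the unsaturated capped vertices. Summing (b) over $w$ and $s$, with weights $1/s$, gives

$$\mathbb E[\Phi\mathbf 1_{\mathcal A}]\lesssim|F|\Pr(\mathcal A).\tag{4.3}$$

Call a free edge *$\kappa$-roomy* if $U_w\le\kappa s_w^2$ at each of its capped vertices. For powers of two $\mu,\kappa\in[1,2m]$, let $\mathcal B$ be the set of states with $\mu\le U<2\mu$ for which $\kappa$ is the least power of two, at least $1$, that makes at least half of the free edges roomy. There are $O(\log^2m)$ such sets. It therefore suffices to prove

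$$\mu^{3/2}\Pr(\partial\mathcal A\cap\mathcal B)\lesssim|F|\Pr(\mathcal A).\tag{4.4}$$

Let $\Psi=\sum_{w\text{ capped}}(U_w-\kappa s_w^2/4)_+$. A positive term has $\sqrt\kappa<2\sqrt{U_w}/s_w$, so $\sqrt\kappa\,\Psi\le2\Phi$. If $\kappa\ge2$, then on $\mathcal B$ at least half of the free edges contain a vertex with $U_w>\kappa s_w^2/2$, so $\Psi\ge\mu/4$. If moreover $\mu<\kappa$, then $\mu^{3/2}\le8\Phi$ on $\mathcal B$, and (4.4) follows from (4.3). We may thus assume $\mu\ge\kappa$.

Define $\psi=1$ if $\kappa=1$, and $\psi=\min\{1,(8\Psi/\mu-1)_+\}$ otherwise. Then $\psi=1$ on $\mathcal B$. Set $\ell_\star=\sqrt{\mu/\kappa}$, and choose the other scales independently and uniformly from the powers of two in $[1,m]$.

Consider a step $(X,X+e)$ of nonzero weight. By (4.1), the counts $U_w$ change by $\prec\kappa$ in total, and $U(X)\prec\mu$. At each of the at most $r$ vertices of $e$, the loss of one unit of slack changes the term of $\Psi$ by $O(\kappa+\sqrt{\kappa U_w})$. Hence

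$$|\psi(X)-\psi(X+e)|\prec\sqrt{\kappa/\mu}.$$

Apply (4.2) with $\varphi=\psi\mathbf 1_{\mathcal A}$, and write $p=\Pr(\mathcal A\cap\{\psi>0\})$. By Lemma 4.2 the left side is $\lesssim\sqrt{\kappa\mu}\,p$. On the right, consider the steps with both ends in $\mathcal A$. Charging each contributing step to an end where $\psi>0$ shows that their total is $\lesssim\mu\sqrt{\kappa/\mu}\,p$ in absolute value. No step enters $\mathcal A$ from below, because $\mathcal A$ is closed. Steps that leave it contribute nonnegatively. Therefore

$$\mathbb E\Big[\mathbf 1_{\partial\mathcal A\cap\mathcal B}\sum_{e}u(X,e)\Big]\lesssim\sqrt{\kappa\mu}\,p.\tag{4.5}$$

A roomy edge $e$ has $|N(X,e)|\le1+r\kappa$, so its step is quiet with probability at least $1/2$. With probability $\Omega(\log^{-r}m)$, all its capped vertices satisfy $\ell_w\le s_w<2\ell_w$. If both happen and $X\in\mathcal B$, then $u(X,e)=1$. So (4.5) yields

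$$\mu^{3/2}\Pr(\partial\mathcal A\cap\mathcal B)\lesssim\mu\sqrt\kappa\,p.$$

If $\kappa=1$, this gives (4.4), since $\mathcal B$ is empty unless $\mu\le|F|$. Otherwise $\psi>0$ implies $\mu\sqrt\kappa\le16\Phi$, and (4.4) follows from (4.3). ∎

## 5. Depth analysis.

We first show that an interval takes few rounds if $\Gamma(I)$ has no long path. We then show that short windows have this property.

### 5.1. Intervals without long paths.

**Lemma 5.1 (Breakpoints).** *W.h.p., every vertex $v$ has a set of at most $L=O(\log m)$ breakpoints in $[0,1]$ such that $v$ is not overloaded for any interval that has none of them in its interior.*

*Proof.* Call an edge *waiting* if it has not arrived and has no saturated vertex. Start at time $0$. Suppose $v$ currently has slack $s$ and $\lambda$ waiting edges. If $\lambda\le s$, stop. Otherwise place the next breakpoint at the arrival of the $s$-th of these $\lambda$ edges, and repeat from there. Then $v$ is not overloaded for the resulting intervals, nor for their subintervals by Lemma 3.1(b).

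Each of the $s$ arrivals is uniform among those of the $\lambda$ edges that have not yet arrived. As long as $\lambda/2$ of them are waiting, it is accepted with conditional probability at least $1/2$. So with probability at least $1/2$, either the number of waiting edges or the slack halves. Neither ever increases, and their product starts at no more than $m^2$. A Chernoff bound and a union bound finish the proof. ∎

**Lemma 5.2 (Short paths).** *On the event of Lemma 5.1, if $\Gamma(I)$ has no path on $K$ vertices, then $R(I)\le(L+1)^K$.*

*Proof.* Fix a depth-first search forest of $\Gamma(I)$. It has fewer than $K$ levels, and every connected vertex set contains a vertex that is an ancestor of all its other vertices.

Let $C$ be a component and $v$ its highest vertex. Apply Lemma 3.1(a) to the instance defining $R(I,C)$, cutting $I$ at the breakpoints of $v$. Greedy makes the same decisions on this instance as on $G$. Its piece for a subinterval $J$ consists of the edges of $E(J)$ that meet $C$. The overloaded vertices of this piece form components of $\Gamma(J)$ contained in $C-v$. By Lemma 3.1(b), each is connected in $\Gamma(I)$, and its highest vertex lies strictly below $v$.

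By Lemma 3.1(c) we may recurse on these components. The recursion has depth less than $K$, and each level costs a factor of at most $L+1$. ∎

### 5.2. Windows.

Fix $\gamma>0$. If $\beta\le m^{4/7}$, let $d$ be a large constant times $\beta+\log m$, and call every vertex *small*. Otherwise let $d=m^{4/7}$, and call a vertex *small* if its degree is at most $d$. Put $\varepsilon=m^{-\gamma}d^{-3/4}$. The *window* at $t\in(0,1)$ is $I=(t,t+\varepsilon\zeta]$, where $\zeta=\min\{t/2,1-t\}$.

We use a theorem of Galvin, Rival, and Sands [9]: for all $k$ and $q$ there is a $K$ such that every graph with a path on $K$ vertices contains an induced path on $k+1$ vertices or a complete bipartite subgraph with $q$ vertices on each side.

**Lemma 5.3 (Windows).** *For every constant $c$ there is a constant $K$ such that, for each fixed window $I$, with probability $1-O(m^{-c})$ the graph $\Gamma(I)$ has no path on $K$ small vertices.*

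*Proof.* We represent the window by a sampled instance, extract a chain from any long path, and bound the expected number of chains by Theorem 4.1.

*The sampled instance.* Let $F=E((t-\zeta,t+\zeta])$. We first check that w.h.p. every small vertex lies in at most $d$ edges of $F$. This is immediate if $\beta>m^{4/7}$.

Otherwise, divide $(t-2\zeta,t+\zeta]$ into thirds. Condition on the earlier arrivals, on which edges arrive in this interval, and on their offsets within their thirds. Scan these edges by offset, revealing whether each lies in the first third, and run greedy on those that do. An edge with no saturated vertex at its turn is accepted with probability $1/3$. At most $\beta$ edges at $v$ are accepted, so w.h.p. only $O(\beta+\log m)$ edges at $v$ have no saturated vertex at their turn. These include all of $F_v$.

Now condition on the arrivals up to $t-\zeta$ and on $F$. For each edge of $F$ draw a uniform time in $(t-\zeta,t]$, a uniform time in $(t,t+\zeta]$, and a fair coin that selects its arrival time from the two. Fix the first times, which determine an order. The coins define a sampled instance with capacities $s_v(t-\zeta)$ and final slacks $s_v=s_v(t)$. Call an edge *marked* if its second time lies in $I$. Marks occur independently with probability $\varepsilon$, and $E(I)$ is the set of marked free edges.

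*Chains.* For small vertices $v_1,\dots,v_k$, let $F_i$ be the set of edges of $F$ that contain $v_i$ and none of $v_1,\dots,v_{i-1}$. Let $W_i=F_i\cap E(I)$. Let $y_i$ count the edges of $W_{i-1}$ containing $v_i$, with $y_1=1$. The sequence is a *chain* if for every $i$,

$$W_i\ne\emptyset,\qquad y_i\ge1,\qquad s_{v_i}\le2|W_i|+y_i.$$

The first $k$ vertices of an induced path on $k+1$ small vertices of $\Gamma(I)$ form a chain. Indeed, for $i\ge2$, the edges of $E(I)$ at $v_i$ outside $W_i$ are exactly those counted by $y_i$.

A complete bipartite subgraph on small vertices, with sides of size $q$, also yields a chain if $q$ is large in terms of $k$ and $r$. For each adjacent pair fix an edge of $E(I)$ containing it. Choose $v_1,\dots,v_k$ independently and uniformly from alternating sides. The edge fixed for $v_i,v_{i+1}$ contains one of $v_1,\dots,v_{i-1}$ with probability at most $kr/q$. The expected fraction of the edges of $E(I)$ at $v_i$ that lie outside $W_i$ is also at most $kr/q$. Hence some choice has all $y_i\ge1$ and all these fractions at most $1/2$. Since the vertices are overloaded, this choice is a chain.

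By [9], it suffices to exclude chains of some constant length $k$.

*Counting chains.* Let $Z_i$ be the sum of $|W_i|$ over all chains of length $i$. Fix $v_1,\dots,v_i$ with $i\ge2$, and fix the marks outside $F_i$. For a power of two $y\ge1$, let $\mathcal E_y$ be the event that $v_1,\dots,v_{i-1}$ is a chain and $y_i\ge y$. Deleting a loose edge of $F_i$ preserves the slacks of $v_1,\dots,v_{i-1}$ and keeps free edges free. So $\mathcal E_y$ is closed under such deletions.

Consider the contribution of this sequence to $\mathbb EZ_i$ from outcomes with $y\le y_i<2y$ and $\lambda\le U_{F_i}<2\lambda$, where $\lambda\in[1,d]$ is a power of two. Given the state, $|W_i|$ has mean at most $2\varepsilon\lambda$, and $|W_i|\prec1+\varepsilon\lambda$. A chain therefore requires $1\le s_{v_i}\prec y(1+\varepsilon\lambda)$. By Theorem 4.1(b), the contribution is

$$\lesssim\ \varepsilon\lambda\,\min\Big\{1,\frac{(1+\varepsilon\lambda)d}{\lambda^{3/2}}\Big\}\cdot y\Pr(\mathcal E_y).$$

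The factor before $y\Pr(\mathcal E_y)$ is at most $2\varepsilon^2d^{3/2}$ if $\varepsilon\lambda\ge1$. Otherwise it is at most $2\varepsilon\min\{\lambda,d/\sqrt\lambda\}\le2\varepsilon d^{2/3}$. Both bounds are at most $2m^{-\gamma}$.

Also, $y\Pr(\mathcal E_y)\le\mathbb E[y_i\mathbf 1\{v_1,\dots,v_{i-1}\text{ is a chain}\}]$ and $\sum_{v_i}y_i\le r|W_{i-1}|$. Summing over all choices gives $\mathbb EZ_i\lesssim m^{-\gamma}\,\mathbb EZ_{i-1}$. Since $Z_1\le rm$, we have $\mathbb EZ_k=O(m^{-c})$ for a large enough constant $k$. ∎

### 5.3. The number of rounds.

**Theorem 5.4 (PB-bM depth).** *Fix $r$ and $\gamma>0$. On every hypergraph of rank at most $r$ with $m$ edges and capacities at most $\beta$, under a uniformly random order, the number of rounds and the depth of PB-bM are w.h.p.*
$$O\big(m^\gamma\min\{\beta^{3/4},m^{3/7}\}\big).$$

*Proof.* With probability $1-O(m^{-c})$, all edges arrive in $(m^{-c-1},1-m^{-c-1}]$. This range is covered by $O(\varepsilon^{-1}\log m)$ consecutive windows. By a union bound, w.h.p. Lemma 5.3 holds for all of them with one constant $K$.

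Cut the windows further at the breakpoints of the vertices that are not small. There are no such vertices if $\beta\le m^{4/7}$, and at most $rm^{3/7}$ otherwise. In each resulting interval $J$, only small vertices are overloaded. By Lemmas 3.1(b) and 5.2, $R(J)\le(L+1)^K$.

By Lemma 3.1(a), the number of rounds is at most $m^\gamma\min\{\beta^{3/4},m^{3/7}\}(\log m)^{O(1)}$. Each round has depth $O(\log^2m)$ w.h.p. Running the argument with $\gamma/2$ absorbs the logarithms. ∎

## 6. Lower bounds.

### 6.1. Both exponents are attained.

**Theorem 6.1 (Rounds).** *Let $x=\min\{\beta^{3/4},m^{3/7}\}$ be large. There is a graph, with parallel edges, that has at most $m$ edges and capacities at most $\beta$, on which PB-bM under a random order performs $\Omega(x/\log x)$ rounds with probability at least $4/5$. There is also a simple graph with $O(\beta^{5/2})$ edges and capacities at most $\beta$ on which it performs $\Omega(\beta^{3/4}/\log\beta)$ rounds with the same probability.*

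*Proof.* We place vertices along a line so that they saturate roughly in order, and show that many successive groups of them must wait for one another.

Let $Q=Nq$ be large, where $N$ and $q$ are positive integers and $N\ge Q^{1/4}$. Put

$$\omega=3\sqrt{\ln Q/Q},\qquad\delta=Q^{-3/4}\sqrt{\ln Q},\qquad n=\lfloor N/(200\omega)\rfloor.$$

Take *core* vertices $1,\dots,n$. Write $i\sim j$ if $0<|i-j|\le N$, and join each such pair by $q$ edges. Give every core vertex $4Q$ *pendant* edges to private leaves of capacity one. Set

$$t_i=\frac1{20}+\frac{10\omega i}{N}\le\frac1{10},\qquad b(i)=\Big\lceil4Qt_i+q\sum_{j\sim i}\min\{t_i,t_j\}\Big\rceil\le Q.$$

Let $T_i$ be the time at which $i$ saturates. We show that PB-bM needs $\Omega(Q^{3/4}/\log Q)$ rounds.

*Step 1: with probability $1-o(1)$, $|T_i-t_i|\le\omega$ for all $i$.* Let $Y_i^-$ count the pendant edges at $i$ that arrive by $t_i-\omega$, together with the edges $ij$ that arrive by $\min\{t_i,t_j+\omega\}$. Define $Y_i^+$ in the same way with the signs of $\omega$ reversed. Then $\mathbb EY_i^-\le b(i)-2Q\omega$ and $\mathbb EY_i^+\ge b(i)-1+2Q\omega$. By Hoeffding's inequality, with probability $1-o(1)$ we have $Y_i^-<b(i)<Y_i^+$ for all $i$.

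Consider the earliest violation of the claim. If it is that $i$ saturates too early, then all its accepted edges are counted by $Y_i^-$. If it is that $i$ is unsaturated at $t_i+\omega$, then all edges counted by $Y_i^+$ were accepted. Both are impossible.

In particular, all $T_i$ lie in $[1/40,1/8]$. Sort the core vertices by $T_i$. The $k$-th smallest time is within $\omega$ of $t_k$, so the position of a vertex differs from its index by at most $N/5$. Thus vertices at most $N/2$ positions apart are adjacent. Vertices at least $0.3N$ positions apart saturate at least $\omega\ge\delta$ apart.

*Step 2: few saturation times are close.* With probability $1-o(1)$, every vertex has $O(Q\delta)$ arrivals in every interval of length $\delta$.

Fix $i\sim j$ and condition on all arrival times except those of the pendant edges at $j$. In the run with $b(j)=\infty$, these edges affect no other decision. The saturation time $T_i'$ of $i$ in that run is therefore determined, as are the non-pendant edges accepted at $j$.

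If $T_i\le T_j\le T_i+\delta$, the two runs agree up to $T_i=T_i'$. On the events above, $j$ then has slack $O(Q\delta)$ just before $T_i'$. This confines a $\mathrm{Bin}(4Q,T_i')$ variable to $O(Q\delta)$ values, each of probability $O(Q^{-1/2})$. By Markov's inequality, with probability at least $0.9-o(1)$, only $O(nN\sqrt Q\,\delta)$ adjacent pairs saturate within $\delta$ of each other.

Let $p$ be the least even integer above $CN\sqrt Q\,\delta$, for a large constant $C$. Note that $p=o(N)$. Cut the sorted list into blocks of $p$ vertices, ignoring a remainder. A block whose times span at most $\delta$ contains $\binom p2$ close adjacent pairs. For large $C$, at most a tenth of the blocks are of this kind.

Select the first block. Then repeatedly select the first block that starts at least $\delta$ after the last selected one ends. In every run of unselected blocks, all but the last span at most $\delta$. So $\Omega(n/p)=\Omega(Q^{3/4}/\log Q)$ blocks are selected. Two successive selected blocks lie within $0.3N+O(p)\le N/2$ positions, so they are completely joined.

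*Step 3: many edges are rejected.* Between two completely joined sets of $p/2$ vertices, more than half of the edges arrive by time $1/8$ with probability at most $e^{-qp^2/15}$. There are at most $n^p$ pairs of sets, and $qp\ge Q^{3/4}$. So with probability $1-o(1)$, for every such pair at most half of these edges lie in $M$.

*Step 4: a long dependence chain.* Condition on $M$ and the arrival times of its edges, assuming the conclusions of Steps 1–3. The rejected edges then have independent arrival times, and that of an edge $ij$ is uniform on $(\min\{T_i,T_j\},1]$.

Say that $j$ *waits for* $i$ if a rejected edge $ij$ arrives in $(T_i,T_j)$. By (3.1), the last accepted edge at $j$ cannot be committed until this edge is discarded. Before that commitment, only the saturation of $i$ can discard it. So $j$ saturates in a later round than $i$.

Let $S$ be a set of $p/2$ vertices in a selected block. By Step 3, at least $p/2$ vertices of the next selected block each have at least $qp/4$ rejected edges to $S$. Such a vertex fails to wait for a member of $S$ with probability at most $e^{-\delta qp/4}\le Q^{-3}$. Take $p/2$ of them as the next set $S$ and continue. Each stage examines new edges, so with probability $1-o(1)$ every selected block adds a round.

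For simple graphs take $q=1$ and $N=\beta$. For the first claim take $q=N^3$. Then the capacities are at most $N^4$ and there are $O(N^7)$ edges, so we can choose $N=\Theta(\min\{\beta^{1/4},m^{1/7}\})$. ∎

### 6.2. Hardness under a random order.

**Theorem 6.2 (Hardness).** *Suppose an algorithm of polynomial work and polylogarithmic depth computes the greedy $b$-matching with probability at least $2/3$ over a random order, on every hypergraph of rank at most three with parallel edges and arbitrary capacities. Then $\mathsf P\subseteq\mathsf{RNC}$.*

*Proof.* Large capacities let a random order simulate a fixed one. Computing the lexicographically first maximal independent set of a graph $H$ on $\{1,\dots,n\}$ is $\mathsf P$-complete for maximum degree three [15]. Let $x$ be the indicator of this set. Call a vertex with no smaller neighbor a *source*. By splitting sources, we may assume that each has degree at most one.

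Put $a_i=in^2$. For each vertex $i$ of $H$, create a class of $2n^3$ parallel edges. For each edge $ij$ of $H$, create a vertex of capacity $a_i+a_j+1$ that lies in all edges of classes $i$ and $j$. For each source $i$, create a vertex of capacity $a_i+1$ that lies in all edges of class $i$. The rank is at most three.

By Hoeffding's inequality at the times $(i+\frac12)/(2n)$, with probability $1-e^{-\Omega(n)}$ the $(a_i+1)$-th arrival of class $i$ precedes the $a_j$-th arrival of class $j$ for all $i<j$.

Let $M$ consist of the first $a_j+x_j$ edges of each class $j$. It is feasible because $x$ is independent. If $x_j=0$, some smaller neighbor $i$ has $x_i=1$. If $x_j=1$, then $j$ is a source or has a smaller neighbor $i$ with $x_i=0$. In each case, $M$ saturates the corresponding vertex before any further edge of class $j$ arrives.

So $M$ is the greedy matching, and it reveals $x$. A candidate for $x$ can be verified in $\mathsf{NC}$, so the resulting algorithm need never give a wrong answer. ∎

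## 7. Conclusion.

Under a random order and for every fixed rank $r\ge2$, with parallel edges allowed, the worst-case number of rounds of PB-bM is $\min\{\beta^{3/4},m^{3/7}\}$ up to a factor $m^{o(1)}$. The random-order greedy $b$-matching can therefore be computed in fixed rank with linear expected work and depth $m^{3/7+o(1)}$, whatever the capacities.

The upper bound does not cover growing rank, and for $\beta=m^{o(1)}$ it gives only $m^{o(1)}$ rounds. We do not know whether its subpolynomial factor can be made polylogarithmic.

## Appendix A. Proofs.

### A.1. The effect of a single step.

Adding a free edge can make other edges loose, because it may supply a second reason for a rejection. We show that this effect is small.

The phrase "before $f$" refers to the sampled instance formed by the edges that precede $f$. Subscripts on $B$, $\tau$, $C$, and $\nu$ indicate the state. A *center* $Z$ is a nonempty set of capped vertices contained in an edge. There are at most $2^rm$ centers. If $f\supseteq Z$ is rejected and all vertices of $Z$ have slack one when $f$ is examined, define the *class*

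$$C(Z,f)=\{g\in F:\ g\text{ is accepted},\ \tau(g)=f,\ g\cap Z=\emptyset\}.$$

In all other cases the class is empty. By (G2), a nonempty class consists of the edges that contain $B(f)$, avoid $Z$, and are loose before $f$. For $\sigma>0$, let $\nu(Z,\sigma)$ count the $f$ with $|C(Z,f)|\ge\sigma$.

Call $g\in X$ *quietly loose* if $(X-g,X)$ is a quiet step, and let $A^*$ count these edges.

**Lemma A.1 (Single steps).** *In every sampled instance of fixed rank:*

*(i) $\nu(Z,1)\prec1$ for every center $Z$;*

*(ii) in a quiet step $(X,X+e)$, quietly loose edges remain quietly loose, and $\prec\kappa$ new ones appear;*

*(iii) $A^*\prec U+\kappa$;*

*(iv) $U\prec A+1$.*

*Proof.* We prove the four statements in this order, by a joint induction on the width. Through (G3), the induction hypothesis gives three facts, which are trivial for width zero.

- **(H1)** $U_w\prec A+1$ for every capped $w$. If $K$ is a nonempty set of capped vertices and $g\in F'\subseteq F_K$ is loose in $X$, then $U_{F'}(X-g)\prec A_{F'}(X)$.

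  This is (iv) after uncapping, together with $A_{F'}(X-g)+1\le A_{F'}(X)$.

- **(H2)** For every center $Z$ and capped $w$, the set $F_w$ meets $\prec1$ of the classes $C(Z,\cdot)$.

  Let $C(Z,f)$ be the last class that it meets. Then $w\notin Z$, and an edge of $F_w$ is loose before $f$. Uncapping $w$ before $f$ changes neither the run nor $\tau$ on $F_w$. Now apply (i).

- **(H3)** If $w$ is capped and $g\in F_w$ is quietly loose in $X$, then $F_w$ has $\prec U_w(X-g)+\kappa$ quietly loose edges in $X$.

  These edges remain quietly loose after uncapping $w$, so (iii) applies.

*Proof of (i).* The plan is to map a state with many classes, in many ways, to states that have almost as many classes and few preimages. Repeating the map shows that such states are rare.

Fix $\gamma>0$ and put $\rho=m^\gamma$. We show that $\nu(Z,\sigma)\prec\rho^3$ for $\sigma=1,\rho,\rho^2,\dots$ by downward induction. This suffices, because $\gamma$ is arbitrary. The claim is trivial for $\sigma>m$. Assume it for $\rho\sigma$.

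Fix $\delta\in(0,\gamma)$ and an integer $k_0$. Put $\eta=m^{\delta/(2k_0)}$, $\sigma_k=\sigma\eta^{-k}$, and $n_k=m^\delta\rho^3\eta^{-k}$. Let $\mathcal S_k$ be the set of pairs $(X,Z)$ with $\nu_X(Z,\sigma_k)\ge n_k$, and let $p_k=2^{-|F|}|\mathcal S_k|$. We prove

$$p_k\lesssim p_{k+1}/\rho\qquad(0\le k<k_0).\tag{A.1}$$

Since $p_{k_0}\le2^rm$ and $k_0$ is arbitrary, $p_0$ is then negligible. This is the claim for $\sigma$.

Take a typical $(X,Z)\in\mathcal S_k$. Let $C_i=C(Z,f_i)$, for $i=1,\dots,n$, be its classes of size at least $\sigma_k$, with $f_1,\dots,f_n$ in order. Here $n\ge m^{\delta/2}\rho^3$.

Let $j<i$, and let $g\in C_j$ and $h\in C_i$ share no capped vertex. Deleting $h$ changes no other decision before $f_i$. Let $f$ be the first rejected edge with $B(f)\subseteq g\cup h$. It comes no later than $f_j$, and $\tau_{X-h}(g)=f$. If $f=f_j$, then $g\in C_{X-h}(Z,f)$. Otherwise both $Z_h=B(f)\cap h$ and $Z_g=B(f)\cap g$ are nonempty, and

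$$g\in C_{X-h}(Z_h,f),\qquad h\in C_{X-g}(Z_g,f).$$

In this case call $(g,h)$ *heavy* if $|C_{X-g}(Z_g,f)|\ge\rho\sigma$.

If the pair is not heavy, apply (H1) before $f$ in the state $X-g$, to the edges that contain $Z_h$ and avoid $Z_g$. An edge that is free before $f$ in $X-h$ avoids $Z_g$ and is also free before $f$ in $X-g-h$. So $h$ is *light* for $Z'=Z_h$ in $X-h$, by which we mean the following. There is a position $f$ at which all of $Z'$ has slack one, and $h$ is among at most $\eta\rho\sigma$ edges of $F_{Z'}$ that are free before $f$.

For $g\in C_j$, call $i>j$ *bad* if some $h\in C_i$ shares a capped vertex with $g$ or forms a heavy pair with it. By (H2), the first happens for $\prec1$ indices. For the second, the hypothesis for $\rho\sigma$ in the state $X-g$ leaves $\prec\rho^3$ possible classes $C_{X-g}(Z_g,f)$. The edges of each such class share a capped vertex, so by (H2) it meets $\prec1$ of the $C_i$. Thus $g$ has $\prec\rho^3$ bad indices.

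Call a pair $j<i$ *good* if $i$ is bad for at most half of $C_j$. All but $o(n^2)$ pairs are good. So at least $n/4$ indices $i$ each have at least $n/4$ good partners $j<i$.

Fix such an $i$ and any $h\in C_i$. For each good partner $j$, at least half of $C_j$ lies in classes of $X-h$ whose center is $Z$ or is a subset of $h$ for which $h$ is light. There are $O(1)$ such centers. The edges of $C_j$ share a capped vertex, so by (H2) they occupy $\prec1$ of these classes. One of them therefore contains at least $\sigma_{k+1}$ edges of $C_j$. By (H2) in $X$, each class arises in this way from $\prec1$ indices $j$. Hence one of these centers $Z'$ satisfies $(X-h,Z')\in\mathcal S_{k+1}$. Send mass $1/|C_i|$ from $(X,Z)$ to this pair. In total, $(X,Z)$ sends at least $n/4\ge\rho^3/4$.

We now bound the mass received by a fixed pair $(X',Z')$ from typical senders.

- Suppose $Z'=Z$. Then $f_i$ is the edge that saturates $Z'$ in $X'$, and there are $O(1)$ choices of $B_X(f_i)$. For each choice, let $F'$ be the set of edges of $F$ that contain $B_X(f_i)$ and avoid $Z$. The edge $h$ is one of the edges of $F'$ that are free before $f_i$ in $X'$. By (H1), their number is $\prec|C_i|$. So the mass received is $\prec1$.

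- Suppose $h$ is light for $Z'$. Let $f_0$ be the first position that witnesses the lightness of any edge for $Z'$ in $X'$. A light edge preceding $f_0$ is free before $f_0$, so there are at most $\eta\rho\sigma$ of these. To count the others, consider the edges of $F_{Z'}$ from $f_0$ on that have no saturated vertex at their turn. The first present one saturates $Z'$, so all remaining light edges precede it. Each is present with probability $1/2$, so only $\prec1$ precede it.

  Given $h$, the edge $f_i$ is the first to saturate a vertex of $h$ in $X'$, and $Z\subseteq f_i$ has $O(1)$ choices. So the mass received is $\prec\eta\rho\sigma/\sigma_k\le\rho^2$.

Comparing the mass sent with the mass received proves (A.1).

*Proof of (ii).* Let $g$ be quietly loose in $X$. It is loose in $X+e$ by (G2). The sets of free edges of $X+e$, $X+e-g$, and $X-g$ form an increasing sequence, and the first and last contain the same probes. So $g$ is quietly loose in $X+e$.

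Now let $g\ne e$ be quietly loose in $X+e$ but not in $X$. It is accepted in $X$ and is not a probe. For each capped $z\in e$, define an auxiliary instance as follows. Fix the probes and their presence. Move the absent probes that contain $z$ to the end of the order, and make them present. The random edges are the non-probes of $F$, so (i) applies. We claim that for some $z$, the edge $g$ lies in a class $C_X(\{z\},f)$ of the auxiliary instance.

If $g$ is not loose in $X$, let $f=\tau_X(g)$. Since $g$ is loose in $X+e$, adding $e$ puts some $z\in e\setminus g$ into $B(f)$. This vertex has slack one at $f$ in $X$, as required.

Otherwise, some probe $f'$ is free in $X-g$ but not in $X$. It is not free in $X+e$, and hence, by quietness, not in $X+e-g$. So $f'$ contains some $z\in e$ of slack one in $X-g$. As $e$ is free in $X$, we have $z\notin g$ and $s_z(X)=1$. Since $(X,X+e)$ is quiet, no probe containing $z$ is free in $X$. Thus all moved probes are rejected. Since $B(f')\subseteq g$, one of them is $\tau(g)$. This proves the claim.

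In both cases the vertices of $B(f)$ are saturated in the original run on $X$. By (i), all such edges $g$ are therefore covered by $\prec1$ vertices $w$ that are saturated in $X$. If $g$ contains such a $w$, then $U_w(X+e-g)\prec\kappa$ by (4.1). By (H3), each $w$ accounts for $\prec\kappa$ edges.

*Proof of (iii).* Fix $\gamma>0$ and $\mu\ge\kappa$. Let $\mathcal T_i$ be the event that

$$U\le(i+1)m^\gamma\mu\quad\text{and}\quad A^*\ge(m^{3\gamma}-im^\gamma)\mu.$$

By (4.1) and (ii), deleting a quietly loose edge from a typical state in $\mathcal T_i$ leads to $\mathcal T_{i+1}$. Counting these steps from both ends gives $\Pr(\mathcal T_i)\lesssim m^{-2\gamma}\Pr(\mathcal T_{i+1})$ for every constant $i$. So $\Pr(\mathcal T_0)$ is negligible. Let $\mu$ range over $\kappa,2\kappa,4\kappa,\dots$ to obtain (iii).

*Proof of (iv).* Fix $\gamma>0$ and a power of two $a\ge1$, and use probes with $\kappa=m^\gamma a$. Let $\mathcal T$ be the set of states with $A<a$, $U\ge m^{4\gamma}a$, and $U_w\le\kappa$ for all capped $w$. By (H1), it suffices to show that $\Pr(\mathcal T)$ is negligible.

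From a state in $\mathcal T$, take $k$ successive steps, where $k$ is constant. Each step destroys at most $1+r\kappa$ free edges. So there are at least $(m^{4\gamma}a/2)^k$ such paths, and each consists of quiet steps with probability at least $2^{-k}$. Along a quiet path from a typical state, (ii) gives $A^*\prec\kappa$ throughout. Hence each final state is reached by $\lesssim\kappa^k$ of these paths. This gives $\Pr(\mathcal T)\lesssim m^{-3\gamma k}$ for every $k$. ∎

### A.2. Proof of Lemma 4.2.

The change of the drift in one step is itself a combination of drifts. We therefore bound a whole family of drifts at once.

Let $w$ be capped or equal to $\star$. Call $g\in F_w$ *$w$-active* in $X$ if $(X-g,X+g)$ is a quiet step and $U_w(X+g)\le5\kappa\ell_w^2$. Then

$$\text{the number of }w\text{-active edges is }\prec\kappa\ell_w^2.\tag{A.2}$$

Indeed, for any $w$-active $g$, (4.1) gives $U_w(X)\le U_w(X-g)\prec\kappa\ell_w^2$. This bounds the absent active edges. The present ones are bounded by (H3), or by Lemma A.1(iii) if $w=\star$. The case $w=\star$ is the first claim of the lemma.

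Define $\theta_{w,0}(s)=\theta(s/\ell_w)$ and $\theta_{w,i+1}(s)=\ell_w\big(\theta_{w,i}(s-1)-\theta_{w,i}(s)\big)$. For bounded $i$, these functions are $O(1)$, and they vanish for $s\le\ell_w/2$. For a fixed $F'\subseteq F$ and bounded indices $\mathbf i=(i_w)$, let $D_{F',\mathbf i}$ be the drift in which the sums run over $F'$ and $\theta(s/\ell_w)$ is replaced by $\theta_{w,i_w}(s)$.

Let $\mathrm P(\alpha)$ be the statement that, for every constant bound on the indices,

$$|D_{F',\mathbf i}|\prec m^\alpha\kappa\ell_v\quad\text{whenever }F'\subseteq F_v,\text{ with }v\text{ capped or }v=\star.$$

Clearly $\mathrm P(1)$ holds. We show that $\mathrm P(\alpha)$ implies $\mathrm P(\alpha/2)$, which proves the lemma. Write $D=D_{F',\mathbf i}$. We first show that every quiet step $(X,X+e)$ satisfies

$$|D(X)-D(X+e)|\prec m^\alpha\kappa.\tag{A.3}$$

Let $\widetilde D$ be obtained from $D(X)$ by lowering the argument of $\theta_{w,i_w}$ by one at every capped $w\in e$. Expanding the products gives

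$$\widetilde D-D(X)=\sum_J\Big(\prod_{w\in J}\ell_w^{-1}\Big)D_{F'\cap F_J,\ \mathbf i+\mathbf 1_J}(X),$$

where $J$ ranges over the nonempty sets of capped vertices of $e$. By $\mathrm P(\alpha)$, this is $\prec m^\alpha\kappa$ in absolute value.

We compare $\widetilde D$ with $D(X+e)$ term by term. There are three kinds of edges $g$.

1. *Edges of $N(X,e)$, and edges that become quietly loose.* By (4.1) and Lemma A.1(ii), there are $\prec\kappa$ of them. Each contributes $O(1)$.

2. *Other absent edges that share with $e$ a capped vertex $w$ with $s_w(X)\le2$.* Their terms vanish unless $\ell_w<4$. By (A.2) at $X$ and $X+e$, they contribute $\prec\kappa$.

3. *All remaining edges.* For these, $(X-g,X+g)$ is a quiet step if and only if $(X+e-g,X+e+g)$ is. For present $g$ this is Lemma A.1(ii). An absent $g$ is free in both $X$ and $X+e$ or in neither. If it is free, every vertex saturated in $X+e+g$ is already saturated in $X+e$ or in $X+g$. Hence $N(X+e,g)=N(X,g)\setminus N(X,e)$, and $N(X,e)$ contains no probe.

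   The two terms therefore differ only in their $\chi$ factors. By the same observation, $U_w(X+g)-U_w(X+e+g)$ lies between $0$ and $c_w=|N(X,e)\cap F_w|$. By (A.2) and (4.1), these edges contribute
   $$\prec\sum_w\kappa\ell_w^2\cdot\frac{c_w}{\kappa\ell_w^2}\le(r+1)|N(X,e)|\prec\kappa,$$
   where the sum includes $\star$.

This proves (A.3). Put $S=m^{\alpha/2}\kappa\ell_v$. If $\ell_v\le m^{\alpha/2}$, then (A.2) already gives $|D|\prec S$. Otherwise $m^\alpha\kappa\le S$. Identity (4.2) holds for $D$ with its own weights. Taking $\varphi=D^{2k-1}$ and using (A.2) and (A.3), we obtain

$$\mathbb ED^{2k}\lesssim\kappa\ell_v^2\cdot m^\alpha\kappa\cdot\mathbb E(|D|+S)^{2k-2}=S^2\,\mathbb E(|D|+S)^{2k-2}$$

for every constant $k$. By Hölder's inequality, $\mathbb ED^{2k}\lesssim S^{2k}$. Markov's inequality with arbitrarily large $k$ gives $|D|\prec S$, which is $\mathrm P(\alpha/2)$. ∎
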